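# A complexity dichotomy for identifiability by common backdoor in summary causal graphs with lag constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When nothing is known about time lags, Yvernes et al. (2025a) decide in pseudo-linear time whether the effect of several interventions is identifiable by common backdoor in a summary causal graph. We determine how far this extends when each edge carries a set of possible lags. We assume causal sufficiency and count the time span of the query in the input size $N$.

Without *consistency throughout time*, the problem is solvable in time $O(N^2)$ for all lag sets. With it, we prove a dichotomy for every family of lag sets that includes the unrestricted set. If each set containing $0$ also contains $1$, we give a complete graphical criterion, testable in time $O(N^2\log N)$. Otherwise the problem is coNP-hard, already for one intervention, and it is $\Sigma_2^p$-complete if the family includes $\{0\}$. Under the $k$-cycle hypothesis the exponent $2$ is optimal, even when the only knowledge is that all lags are at most $1$.

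## 1 Introduction

Experts who monitor a system over time can often say which time series act on which, and a summary causal graph records this knowledge. They usually also know something about delays. Consider a greenhouse described by

$$\text{Watering}\to\text{Humidity}\to\text{Fan}\to\text{Mould},\qquad \text{Humidity}\to\text{Mould},\qquad \text{Mould}\to\text{Mould}.$$

We want the effect on mould at time $t$ of setting the watering at time $t-3$ and the fan at time $t$. From the graph alone, humidity at time $t$ may be both a consequence of the first intervention and a confounder of the second. No backdoor set is then valid for all systems compatible with the graph. This obstacle disappears if every effect is known to take at most one time step.

Yvernes et al. (2025a) characterize when such a *common backdoor set* exists, and test their condition in pseudo-linear time. Their proofs rely on the freedom to give any edge any lag. It is natural to ask how much of this freedom is needed. Their results also suggest that *consistency throughout time* has no computational cost, since they obtain the same complexity with and without it.

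We attach a set of possible lags to each edge, and call this set *tame* if it contains $1$ whenever it contains $0$. Maximal lags of at least $1$, positive minimal lags and exactly known positive lags all give tame sets. Under causal sufficiency, and with the time span of the query counted in the input size $N$, we obtain the following picture.

| Available lag sets | Without consistency | With consistency |
|---|---|---|
| Only $\mathbb N$ (Yvernes et al., 2025a) | pseudo-linear | pseudo-linear |
| Any tame sets | $O(N^2)$ | $O(N^2\log N)$ |
| $\mathbb N$ and a set that is not tame | $O(N^2)$ | coNP-hard |
| $\mathbb N$ and $\{0\}$ | $O(N^2)$ | $\Sigma_2^p$-complete |

The exponent in the second row is optimal under the $k$-cycle hypothesis. The third row applies even to $\mathbb N\setminus\{1\}$, so the ability to exclude a single lag is enough for hardness.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 treats the problem without consistency and proves the quadratic lower bound. Section 5 establishes the dichotomy, and Section 6 concludes. The proofs are in the Supplementary Material.

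## 2 State of the art

In a known directed acyclic graph (DAG), the backdoor criterion (Pearl, 1995) is sufficient for covariate adjustment, and the adjustment criterion (Shpitser et al., 2010) is necessary and sufficient. Valid sets can be found efficiently (van der Zander et al., 2019). This remains true for a Markov equivalence class refined by known edge orientations (Perković et al., 2017).

For time series, Jahn et al. (2025) study identification when the full periodic graph is known. For summary causal graphs, Assaad et al. (2024) give sufficient conditions for a single intervention under one global maximal lag. Belciug et al. (2025) simplify them and describe many valid sets in the same setting.

The closest work is Yvernes et al. (2025a), which handles several interventions with unrestricted lags. Yvernes et al. (2025b) give a corresponding characterization for the adjustment criterion. To our knowledge, no earlier characterization combines several interventions with lag constraints, even a global maximal lag, and no superlinear lower bound was known for this problem.

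We borrow the cone of descendants from Yvernes et al. (2025a), and our Lemma 1 is the argument of their Theorem 1. Our reductions use colour coding (Alon et al., 1995) and the hardness of directed disjoint paths (Fortune et al., 1980). They also use the encoding of clauses by mutually exclusive pieces of a path, which goes back to Gabow et al. (1976).

## 3 Context

Every vertex is its own ancestor and descendant. Paths have distinct vertices and may have length zero. A *backdoor path* from $x$ starts with an edge into $x$. A set $\mathcal Z$ *blocks* a path if the path has a non-collider in $\mathcal Z$ or a collider with no descendant in $\mathcal Z$.

### 3.1 Causal graphs in time series

Let $\mathcal V$ be a finite set of time series, with no hidden common causes. Write $V_s$ for the copy of the series $V$ at time $s\in\mathbb Z$, and $\mathcal V^f$ for the set of all copies. Lower-case letters such as $v,x,y$ denote elements of $\mathcal V^f$.

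A *full-time causal graph* (FTCG) is a DAG on $\mathcal V^f$ whose edges have the form $V_s\to W_{s+\ell}$ with *lag* $\ell\ge0$. Such an edge is *instantaneous* if $\ell=0$ and *lagged* otherwise. Forgetting times gives the *summary causal graph* (SCG) $\mathcal G^s=(\mathcal V,\mathcal E)$, which may have cycles and self-loops.

**Definition 1 (Lag sets and candidates).** Each edge $e\in\mathcal E$ carries a nonempty *lag set* $L_e\subseteq\mathbb N=\{0,1,\dots\}$, with $L_e\ne\{0\}$ for self-loops. The *unrolled graph* $\mathcal U$ contains every edge $V_s\to W_{s+\ell}$ with $V\to W\in\mathcal E$ and $\ell\in L_{V\to W}$, except those of the form $V_s\to V_s$. A *candidate* is an FTCG contained in $\mathcal U$ whose SCG is $\mathcal G^s$.

**Assumption 1 (Consistency throughout time).** The FTCG is invariant under time shifts.

When this assumption is made, "candidate" means a candidate satisfying it. We then require the edges with lag set $\{0\}$ to form an acyclic graph, so that candidates exist.

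### 3.2 Problem setup

A query consists of a set of *interventions* $\mathcal X=\{X^i_{t-\gamma_i}\}_{i=1}^n$, with $\gamma_i\ge0$, and an outcome $y=Y_t\notin\mathcal X$. We assume that $y$ descends from an intervention in $\mathcal U$, since otherwise the interventions have no effect on it. Let $\Gamma=\max_i\gamma_i$. The *window* is the set of vertices with times in $[t-\Gamma,t]$.

**Definition 2 (Common backdoor set).** A set $\mathcal Z\subseteq\mathcal V^f\setminus(\mathcal X\cup\{y\})$ is a *common backdoor set* if, in every candidate:

1. it contains no descendant of an intervention;
2. it blocks every backdoor path from an intervention to $y$ that meets no other intervention.

The effect is *identifiable by common backdoor* if such a set exists.

When all lag sets equal $\mathbb N$, this is the notion of Yvernes et al. (2025a).

**Problem 1.** Given an SCG, its lag sets and a query, decide whether the effect is identifiable by common backdoor.

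A lag set is given by listing its elements up to $\Gamma$ and stating whether it has a larger one. The input size is

$$N=|\mathcal V|+|\mathcal E|+n+\Gamma+\sum_{e}|L_e\cap[0,\Gamma]|.$$

The part of $\mathcal U$ inside the window has size $O(N^2)$.

## 4 Identifiability by Common Backdoor

### 4.1 Necessary and sufficient condition based on the unrolled graph

The *cone of descendants* $\mathcal{CD}$ is the set of vertices that descend from an intervention in at least one candidate. We put $\mathcal{NC}=\mathcal{CD}\setminus\mathcal X$. The cone is *full* if it equals $\mathrm{Desc}(\mathcal X,\mathcal U)$. A path is *free* if it contains no intervention.

A *witness* in a candidate $\mathcal G$ is a vertex of $\mathcal{NC}$ that, in $\mathcal G$, is an ancestor of an intervention and has a free directed path to $y$.

**Lemma 1.** *With or without Assumption 1, suppose that the cone is full. The effect is identifiable by common backdoor if and only if no candidate has a witness. In that case $\mathcal V^f\setminus\mathcal{CD}$ is a common backdoor set.*

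To avoid enumerating candidates, we look for the trace of a witness in $\mathcal U$.

**Definition 3 (Trek).** A *trek* consists of the following objects in $\mathcal U$:

- a vertex $f\in\mathrm{Desc}(\mathcal X,\mathcal U)\setminus\mathcal X$;
- a free directed path $\alpha$ from $f$ to a vertex $p$;
- an edge $p\to x$ with $x\in\mathcal X$, called the *last edge*;
- a free directed path $Q$ from $f$ to $y$.

The paths $\alpha$ and $Q$ may intersect.

**Theorem 1.** *Without Assumption 1, and for arbitrary lag sets, the cone is full. The effect is identifiable by common backdoor if and only if there is no trek, and this can be decided in time $O(N^2)$.*

### 4.2 In practice: quadratic time is needed

The *$k$-cycle hypothesis* (Ancona et al., 2019; see also Lincoln et al., 2018) states the following. For every $\varepsilon>0$ there is a $k$ such that no algorithm, even a randomized one, detects directed cycles of length $k$ in graphs with $m$ edges in time $O(m^{2-\varepsilon})$.

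**Theorem 2.** *Consider the instances in which every lag set is $\{0,1\}$ and the only cycle of the SCG is one self-loop. Suppose that Problem 1 can be solved on them in time $O(N^c)$, $c\ge1$, with or without Assumption 1. Then, for every fixed $k\ge3$, directed $k$-cycles can be detected in randomized time $O(m^c)$. In particular, the $k$-cycle hypothesis forces $c\ge2$.*

Independently of the hypothesis, a pseudo-linear algorithm that accepts a maximal lag would detect triangles in near-linear time.

## 5 With consistency throughout time

Assumption 1 holds in this section. All time slices now share one acyclic instantaneous graph, so distant parts of a trek can contradict each other.

### 5.1 Identifiability for tame lag sets

Recall that $L$ is *tame* if $0\in L$ implies $1\in L$.

**Lemma 2.** *If all lag sets are tame, the cone is full.*

**Definition 4 (Reversal).** A trek whose last edge is an instantaneous edge $P_s\to X_s$ is *reversed at time $b$* if its path $Q$ visits $X_b$ and later $P_b$. A trek with a lagged last edge is never reversed.

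A reversed trek lies in no candidate, because it would create an instantaneous cycle. Its paths may contain many other contradictions, but the next lemma shows that these can all be repaired.

**Lemma 3.** *Suppose that all lag sets are tame. If some trek is never reversed, then some candidate has a witness.*

Moreover, only one time matters.

**Lemma 4.** *Suppose that all lag sets are tame and every trek is reversed at some time. Then every trek with last edge $P_s\to X_s$ is reversed at time $s+1$.*

**Theorem 3.** *Under Assumption 1, suppose that all lag sets are tame. The following statements are equivalent:*

1. *The effect is identifiable by common backdoor.*
2. *Every trek has an instantaneous last edge, say $P_s\to X_s$, and is reversed at time $s+1$.*
3. *Algorithm 1 returns True.*

*In that case $\mathcal V^f\setminus\mathcal{CD}$ is a common backdoor set. Algorithm 1 runs in time $O(N^2\log N)$.*

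> **Algorithm 1.**
> 1. Let $\mathcal H$ be the subgraph of $\mathcal U$ induced by the vertices of $\mathcal{NC}$ in the window. Let $R$ be the set of vertices that reach $y$ in $\mathcal H$.
> 2. Build the dominator tree $T$ on $R$, rooted at $y$. In $T$, $u$ is an ancestor of $v$ when every directed path from $v$ to $y$ in $\mathcal H$ contains $u$.
> 3. For $p\in\mathcal H$, let $\Phi(p)$ be the set of vertices of $R$ that reach $p$ in $\mathcal H$. Compute the least and greatest preorder number in $T$ of an element of $\Phi(p)$.
> 4. For every edge $p\to x$ of $\mathcal U$ with $p\in\mathcal H$, $x\in\mathcal X$ and $\Phi(p)\ne\emptyset$, return False unless all of the following hold:
>    - the edge is instantaneous, say $P_s\to X_s$, and $X_{s+1}\in R$;
>    - $P_{s+1}$ is a proper ancestor of $X_{s+1}$ in $T$;
>    - the subtree of $X_{s+1}$ contains $\Phi(p)$.
> 5. Return True.

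For example, take $X\rightleftarrows Y$ with unrestricted lags and the intervention $X_{t-1}$. The only trek is $X_{t-1}\leftarrow Y_{t-1}\to X_t\to Y_t$, and it is reversed at time $t$. This recovers the exceptional identifiable case of Assaad et al. (2024) and Yvernes et al. (2025a).

### 5.2 Lag sets that are not tame

Without tameness, the path criterion of Yvernes et al. (2025a, Theorem 1) can fail. Take the intervention $X_t$ and the edges

$$X\rightleftarrows B,\quad X\to C\to Y,\quad B\to A\leftarrow C,\quad A\to Y,\quad A\to X.$$

Give $A\to X$ the lag set $\{0\}$ and leave the other edges unrestricted. Then $B_t,C_t\in\mathcal{CD}$ and $A_t\notin\mathcal{CD}$, and no collider-free backdoor path stays in the cone. Yet no common backdoor set exists. It would have to contain the confounder $A_t$, which opens $X_t\leftarrow B_t\to A_t\leftarrow C_t\to Y_t$.

The next two theorems show that no efficient criterion can replace it, unless P = NP.

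**Theorem 4.** *Fix any lag set $L\ne\{0\}$ that is not tame. Under Assumption 1, Problem 1 is coNP-hard, even with the single intervention $X_{t-1}$, two edges with lag set $\mathbb N$, and lag set $L$ on all other edges.*

**Theorem 5.** *Under Assumption 1, Problem 1 belongs to $\Sigma_2^p$ for arbitrary lag sets. It is $\Sigma_2^p$-hard with the lag sets $\{0\}$ and $\mathbb N$ and the single intervention $X_t$.*

Both hardness results also hold for the *adjustment criterion* of Shpitser et al. (2010). For one intervention $x$, this criterion requires $\mathcal Z$ to block every path from $x$ to $y$ that is not directed from $x$ to $y$. It also forbids the descendants of any vertex other than $x$ on a directed path from $x$ to $y$. Every backdoor set satisfies it. In the negative instances of our reductions, no set satisfies it in all candidates.

**Corollary 1 (Dichotomy).** *Let $\mathcal L$ be a family of lag sets with $\mathbb N\in\mathcal L$. Under Assumption 1, Problem 1 with lag sets from $\mathcal L$ is solvable in time $O(N^2\log N)$ if every member of $\mathcal L$ is tame, and is coNP-hard otherwise. If $\mathcal L$ consists of intervals, the hard case is exactly $\{0\}\in\mathcal L$, and the problem is then $\Sigma_2^p$-complete.*

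## 6 Conclusion

The cone of descendants yields a complete and efficient test for all lag sets without consistency throughout time, and for all tame lag sets with it. Under the $k$-cycle hypothesis, the cost of this extension is necessarily quadratic. Under consistency, adding any other lag set to the unrestricted one makes the problem intractable unless P = NP.

We have not determined the exact class, between coNP and $\Sigma_2^p$, of the cases in Theorem 4. We have also not classified the families that omit $\mathbb N$ and contain a set that is not tame. Identification by formulas other than adjustment is outside our scope.

Let us return to the greenhouse. If all lags are at most $1$, humidity belongs to the cone only at times $t-3$ and $t-2$, while the fan at time $t$ depends only on humidity at times $t-1$ and $t$. There is no trek, so the effect is identifiable by common backdoor.

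---

# Supplementary Material

## A How to build candidates

**Without Assumption 1.** Every finite acyclic subgraph of $\mathcal U$ extends to a candidate. It suffices to add one allowed copy of each edge of $\mathcal G^s$, placing these copies in pairwise disjoint time intervals after the subgraph.

**With Assumption 1.** Call an edge of $\mathcal G^s$ *fast* if it is not a self-loop and its lag set contains $0$. Let $I$ be an acyclic set of fast edges that includes all edges with lag set $\{0\}$. Let $\mathcal G_I$ consist of all lagged edges of $\mathcal U$ and all instantaneous copies of the edges in $I$. Then $\mathcal G_I$ is a candidate, and every candidate is a subgraph of some $\mathcal G_I$. For a path $\rho$ of $\mathcal U$, let $I(\rho)$ be the set of edges of $\mathcal G^s$ that $\rho$ uses with lag $0$.

**The helix.** Suppose that all lag sets are tame, so that none is $\{0\}$. Let $V\to V'$ be a fast edge and let $\pi$ be a directed path from $V'$ to $V$ in $I$. Using $\pi$ with lag $0$ and $V\to V'$ with lag $1$ gives an infinite directed path in $\mathcal G_I$,

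$$\cdots\to V'_a\rightsquigarrow V_a\to V'_{a+1}\rightsquigarrow V_{a+1}\to\cdots.$$

We call it the *helix* of $\pi$. It visits every copy of every series of $\pi$, in order of time.

## B Proofs of Section 4

**Proof of Lemma 1.** Let $f$ be a witness in a candidate, and let $Q$ be a free directed path from $f$ to $y$. Follow a directed path from $f$ until it first meets an intervention $x$. Let $f'$ be the last vertex of this path that lies on $Q$. Then $x\leftarrow\cdots\leftarrow f'\to\cdots\to y$, possibly with $f'=y$, is a collider-free backdoor path with no other intervention. Since the cone is full, this path lies in $\mathcal{CD}$. A common backdoor set avoids $\mathcal{CD}$ and so cannot block it.

Conversely, let $\mathcal Z=\mathcal V^f\setminus\mathcal{CD}$. It satisfies condition 1 of Definition 2. Suppose that it fails to block a path $\pi$ as in condition 2. Both endpoints of $\pi$ are in $\mathcal{CD}$, and no edge of $\mathcal U$ leaves $\mathcal{CD}$. The first vertex of $\pi$ outside $\mathcal{CD}$ would therefore be a non-collider in $\mathcal Z$, so $\pi$ stays in $\mathcal{CD}$. No vertex of $\pi$ has a descendant in $\mathcal Z$, so $\pi$ has no collider. The vertex of $\pi$ with no incoming edge on $\pi$ is then a witness. ∎

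**Proof of Theorem 1.** Every directed path of $\mathcal U$ extends to a candidate, so the cone is full.

A witness gives a trek: stop its path to $\mathcal X$ at the first intervention. Conversely, given a trek, let $f'$ be the last vertex of $\alpha$ on $Q$. The parts of $\alpha$ and $Q$ from $f'$ onward, together with the last edge, form a tree. This tree extends to a candidate, in which $f'$ is a witness. Lemma 1 gives the equivalence.

Every trek lies in the window, where three graph searches suffice. The first computes $\mathcal{NC}$. The second finds the vertices of $\mathcal{NC}$ with a free directed path to $y$. The third tests whether one of them reaches an intervention. ∎

**Proof of Theorem 2.** Take a directed graph with $m$ edges and no isolated vertex. Colour its vertices independently and uniformly with $1,\dots,k$, and keep only the edges from colour $i$ to colour $i+1$ modulo $k$. A given $k$-cycle survives with probability at least $k^{-k}$. A constant number of repetitions therefore reduces the problem to such coloured graphs.

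Let $v_1,\dots,v_q$ be the vertices of colour $1$. We may assume $q\ge1$. Split each $v_j$ into a series $S^j$, which keeps its outgoing edges, and a series $T^j$, which keeps its incoming edges. Every other vertex becomes a series. Add a series $Y$ with a self-loop and an edge from every other series. Give all edges the lag set $\{0,1\}$.

For each $j$, intervene on $S^j$ and $T^j$ at time $t-j(k+1)$. Then $N=O(km)$. The graph $\mathcal U$ is acyclic and shift invariant, so in both settings it is a candidate containing all the others. By Lemma 1, it remains to show that $\mathcal U$ has a witness exactly when the coloured graph has a $k$-cycle.

A witness is an interior vertex of a directed path between two interventions. Such a path goes from a copy of some $S^i$ to a copy of some $T^j$ and has exactly $k$ edges. Its total lag is at most $k$, while distinct intervention times differ by at least $k+1$. Hence $i=j$, and the path comes from a $k$-cycle.

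Conversely, a $k$-cycle through $v_j$ gives an instantaneous path between the interventions on $S^j$ and $T^j$. Its second vertex is in $\mathcal{NC}$ and has a free path to $Y_t$ through copies of $Y$. It is a witness. ∎

## C Proofs of Section 5.1

All lag sets are tame in this appendix.

**Proof of Lemma 2.** It suffices to show that $u\in\mathcal{CD}$ and $u\to u'$ in $\mathcal U$ imply $u'\in\mathcal{CD}$. Let $\rho$ be a directed path from an intervention to $u=V_s$ in some candidate, and let $I=I(\rho)$.

If $u\to u'$ is lagged, it belongs to $\mathcal G_I$. Otherwise write $u'=V'_s$. If $I\cup\{V\to V'\}$ is acyclic, we add that edge to $I$. If it is not, $I$ contains a path $\pi$ from $V'$ to $V$. The first edge of $\pi$ is used by $\rho$, so $\rho$ visits $V'_b$ for some $b\le s$. The helix of $\pi$ leads from $V'_b$ to $u'$ in $\mathcal G_I$. ∎

**Proof of Lemma 3.** Fix a trek $(f,\alpha,p\to x,Q)$ that is never reversed, and suppose that no candidate has a witness. By Lemma 2, all vertices of $\alpha$ and $Q$ are in $\mathcal{NC}$.

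If the last edge is instantaneous, let $P$ and $X$ be the series of $p$ and $x$, and put $I_0=\{P\to X\}$. Otherwise put $I_0=\emptyset$. A collection of paths is *compatible* if the union of $I_0$ and their sets $I(\cdot)$ is acyclic.

**Step 1.** *Every vertex $v$ of $Q$ has a compatible free directed path $Q_v$ to $y$ with the following property: each vertex of $Q_v$ with the same time as $v$ lies on $Q$, at or after $v$.*

We use backward induction along $Q$, the case $v=y$ being trivial. Let $v=V_s\to v'$ be an edge of $Q$, and put $I=I_0\cup I(Q_{v'})$. By the induction hypothesis, $v$ is not on $Q_{v'}$.

If the edge is lagged, or can be added to $I$ without creating a cycle, we prepend it to $Q_{v'}$. Otherwise $v'=V'_s$ and $I$ contains a path $\pi$ from $V'$ to $V$. Each edge of $\pi$ outside $I_0$ is used by $Q_{v'}$ with lag $0$, at some time at least $s$. We distinguish two cases.

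- *Some edge of $\pi$ is so used at a time $b>s$.* Let $W_b$ be its head. The helix leads from $v'$ through $v$ to $W_b$ in $\mathcal G_I$. It contains no intervention, as otherwise this part of it would make $v'$ a witness in $\mathcal G_I$. Let $Q_v$ follow the helix from $v$ to $W_b$, and then $Q_{v'}$. This is a free directed path of the DAG $\mathcal G_I$, and its only vertex at time $s$ is $v$.

- *Otherwise, every edge of $\pi$ outside $I_0$ is used at time $s$.* Since $V_s$ is not on $Q_{v'}$, the final edge of $\pi$ must be $P\to X$. So $v=X_s$. Moreover $P_s$ lies on $Q_{v'}$, because $P$ is either $V'$ or the head of the preceding edge of $\pi$. By the induction hypothesis, $Q$ visits $X_s$ and later $P_s$. The trek is then reversed, a contradiction.

**Step 2.** *For every vertex $u$ of $\alpha$, there are a vertex $g\in\mathcal{NC}$ and two compatible directed paths: a free path $Q'$ from $g$ to $y$, and a path $\alpha'$ from $g$ to $u$.*

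We use forward induction along $\alpha$. For $u=f$, take $g=f$ and $Q'=Q_f$. Let $u=V_s\to u'$ be an edge of $\alpha$, and put $I=I_0\cup I(Q')\cup I(\alpha')$.

If the edge is lagged, or can be added to $I$ without creating a cycle, then $u'$ descends from $g$ in the resulting candidate, and we keep $g$ and $Q'$. Otherwise $u'=V'_s$ and $I$ contains a path $\pi$ from $V'$ to $V$. Each edge of $\pi$ outside $I_0$ is used with lag $0$ by $Q'$ or $\alpha'$. We distinguish three cases.

- *Some edge of $\pi$ is so used before time $s$.* Its head descends from $g$ in $\mathcal G_I$, and the helix leads from there to $u'$. We keep $g$ and $Q'$.

- *Some edge of $\pi$ is so used at a time $b>s$.* It is used by $Q'$, since $\alpha'$ ends at time $s$. Its head is a vertex $W_b$ with $W\ne V'$. Let $V''$ follow $V'$ on $\pi$. By tameness, $u'\to V''_{s+1}$ is an edge of $\mathcal G_I$, and the helix leads from $V''_{s+1}$ to $W_b$. This part of the helix descends from $u$, hence from $g$. It contains no intervention, because $g$ is not a witness. Continuing along $Q'$ gives a free path from $u'$ to $y$ in $\mathcal G_I$. We take $u'$ as the new vertex $g$.

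- *Otherwise, every edge of $\pi$ outside $I_0$ is used at time $s$.* If the first edge of $\pi$ is outside $I_0$, then $u'$ lies on $Q'$ or $\alpha'$, and we keep $g$ and $Q'$. If instead it is $P\to X$, then $X_s$ is either $u$ or the tail of a used copy of the second edge of $\pi$. So $X_s$ descends from $g$ in $\mathcal G_I$. The time of $x$ is at least $s$, so the helix leads from $X_s$ to $x$. This makes $g$ a witness, a contradiction.

Finally, apply Step 2 to $u=p$ and put $I=I_0\cup I(Q')\cup I(\alpha')$. The edge $p\to x$ belongs to $\mathcal G_I$ by the choice of $I_0$. Hence $g$ is a witness in $\mathcal G_I$, a contradiction. ∎

**Proof of Lemma 4.** Let $S$ be the set of vertices reached by a free directed path of $\mathcal U$ from some vertex of $\mathcal{NC}$ that has a free directed path to $y$. Then $S\subseteq\mathcal{NC}$. By hypothesis no trek has a lagged last edge, so

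$$\text{every lagged edge that starts in }S\text{ ends in }S.\tag{$*$}$$

Suppose that some trek with last edge $p=P_s\to X_s=x$ is not reversed at time $s+1$. Choose one with $s$ maximal, and let $b$ be the last time at which it is reversed. We have $b\ne s$, because $Q$ is free.

The part of $Q$ from $X_b$ to $P_b$, together with $P\to X$, defines a cycle $C$ of fast edges. Each edge of $C$ allows the lags $0$ and $1$. All copies at time $b$ of series of $C$ lie on $Q$, hence in $S$. By $(*)$, so do all their later copies. Since $x\notin S$, we get $b>s$, and therefore $b\ge s+2$. Since $p\in S$, property $(*)$ also gives $X_{s+1}\in S$. We distinguish two cases.

- *Some series of $C$ is intervened on at time $s+1$.* Follow $C$ with lag $0$ from $X_{s+1}$, and let $W_{s+1}\to W'_{s+1}$ be the first edge into an intervention. Then $W_{s+1}\in S$ and $W'\ne X$. From $W_{s+1}$, follow $C$ with lag $1$ until time $b$. By $(*)$ this path is free. It lands on $Q$, which we then follow to $y$.

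  This gives a trek that starts at $W_{s+1}$ and has last edge $W_{s+1}\to W'_{s+1}$. It is not reversed at time $s+2$. Indeed, if $b>s+2$, its path has only one vertex at that time. If $b=s+2$, its path lands at $W'_b$, and $Q$ visits $W_b$ just before $W'_b$ because $W'\ne X$. This contradicts the maximality of $s$.

- *No series of $C$ is intervened on at time $s+1$.* Then all their copies at time $s+1$ are in $S$, and by $(*)$ so are all later copies. Let $V'$ follow $X$ on $C$. Start with $p\to X_{s+1}$. Then go round $C$, using $X\to V'$ with lag $1$ and the other edges with lag $0$, until $V'_b$ is reached. From there follow $Q$.

  This is a free path from $p$ to $y$. It leaves each copy of $X$ before time $b$ by a lagged edge, it avoids $X_b$, and it agrees with $Q$ after time $b$. With the last edge $p\to x$, it forms a trek that is never reversed. This contradicts the hypothesis. ∎

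**Proof of Theorem 3.** By Lemmas 1 and 2, statement 1 holds exactly when no candidate has a witness, and $\mathcal V^f\setminus\mathcal{CD}$ is then a common backdoor set.

*1 ⇒ 2.* By Lemma 3, every trek is reversed at some time. Lemma 4 gives statement 2.

*2 ⇒ 1.* A witness gives a trek contained in a candidate. If this trek were reversed at time $b$, the candidate would contain a directed path from $X_b$ to $P_b$. By Assumption 1 it would also contain $P_b\to X_b$, which is impossible.

*2 ⇔ 3.* The treks with last edge $p\to x$ are obtained by choosing $f\in\Phi(p)$ and directed paths in $\mathcal H$ from $f$ to $p$ and to $y$. We claim that all paths from $f$ to $y$ visit $X_{s+1}$ and later $P_{s+1}$ if and only if, in $T$, $X_{s+1}$ is an ancestor of $f$ and $P_{s+1}$ is a proper ancestor of $X_{s+1}$.

The "if" direction follows from the definition of $T$. For the converse, both vertices are ancestors of $f$, hence comparable in $T$. If $X_{s+1}$ were an ancestor of $P_{s+1}$, a path from $f$ to $y$ would visit $X_{s+1}$ twice. This proves the claim, so line 4 tests statement 2.

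*Complexity.* The graph $\mathcal H$ has size $O(N^2)$, and Lemma 2 lets us compute it by a search. The dominator tree of a rooted graph with $\nu$ vertices and $\mu$ edges can be computed in time $O(\mu\log\nu)$ (Lengauer and Tarjan, 1979). We apply this to $\mathcal H$ restricted to $R$, with edges reversed.

For line 3, start a search from each vertex of $R$ in increasing preorder, visiting and labelling only unlabelled vertices. This computes all minima in linear time, and decreasing preorder gives the maxima. Subtrees are intervals in preorder, so each test in line 4 takes constant time. ∎

## D Proofs of Section 5.2

We use two facts about a path from an intervention to $y$ that is not blocked by $\mathcal Z$.

- **(F1)** If $\mathcal Z$ contains all vertices before the window, the path visits none of them. The first one it visited would be a non-collider in $\mathcal Z$.
- **(F2)** Every vertex of the path is an ancestor of an endpoint or of a collider, and every collider is an ancestor of an element of $\mathcal Z$.

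**Proof of Theorem 4.** Given a directed graph $D$ and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ (Fortune et al., 1980). We may assume that $D$ has no self-loops.

Add to $D$ four series $X,F,M,Y$ and the edges

$$X\rightleftarrows F,\qquad F\to s_1,\qquad t_1\to M\to s_2,\qquad t_2\to Y.$$

These edges and those of $D$ receive the lag set $L$. Add $M\to M$ and $X\to Y$ with lag set $\mathbb N$. The intervention is $X_{t-1}$.

*Suppose that the disjoint paths exist.* They give a directed path $\rho$ from $F$ through $M$ to $Y$. Use $\rho$ with lag $0$, and insert the edge $M_{t-1}\to M_t$, to obtain a path $Q$ from $F_{t-1}$ to $Y_t$. The edge sets $\rho\cup\{X\to F\}$ and $\rho\cup\{F\to X\}$ are both acyclic, so both define candidates.

In the first, $Q$ is part of a directed path from $X_{t-1}$ to $Y_t$. Both criteria therefore exclude its vertices from $\mathcal Z$. In the second, $X_{t-1}\leftarrow F_{t-1}$ followed by $Q$ is a collider-free backdoor path. So no set satisfies either criterion in all candidates.

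*Suppose that they do not exist.* Let $\mathcal Z$ consist of all vertices before time $t-1$. It contains no descendant of $X_{t-1}$. Consider an unblocked backdoor path in some candidate. By (F1) it has no vertex before time $t-1$, and hence no collider.

At time $t-1$, the only possible parent of $X_{t-1}$ is $F_{t-1}$, and conversely. So the path is $X_{t-1}\leftarrow F_{t-1}$ followed by a directed path to $Y_t$ that avoids $X_{t-1}$. This directed path has exactly one lagged edge, of lag $1$. Since $1\notin L$, that edge is $M_{t-1}\to M_t$.

By Assumption 1, the other edges form a directed walk from $F$ through $M$ to $Y$ in the acyclic instantaneous graph. This walk repeats no series. Its parts before and after $M$ give the two disjoint paths in $D$, a contradiction. Hence $\mathcal Z$ is a common backdoor set. ∎

**Proof of Theorem 5.**

**Membership.** Let $\mathcal Z$ be a common backdoor set. Keep its part $\mathcal Z_0$ in the window, add all earlier vertices, and discard all later ones. The new set contains no descendant of an intervention. By (F1) and (F2), a path that it fails to block stays in the window. Such a path is not blocked by $\mathcal Z$ either, so the new set is also a common backdoor set.

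The same facts show that a set of this form satisfies Definition 2 in $\mathcal G_I$ exactly when $\mathcal Z_0$ does so in the part of $\mathcal G_I$ inside the window. This is a polynomial-time d-separation test, and it suffices to consider the candidates $\mathcal G_I$. The problem thus has the form $\exists\,\mathcal Z_0\ \forall\,I$ with a polynomial-time test.

**The reduction.** For a formula $\varphi$ in conjunctive normal form, deciding $\exists u\,\forall w\,\neg\varphi(u,w)$ is $\Sigma_2^p$-complete (Stockmeyer, 1976). Replace each $u_i$ by a new universal variable $w'_i$, and add the clauses $u_i\vee\neg w'_i$ and $\neg u_i\vee w'_i$. This preserves the answer, and each $u_i$ now occurs exactly once with each sign. Let $m$ be the number of clauses.

Create series $X=C^0,C^1,\dots,C^m=Y$, a series $B$, and a series $Z^i$ for each $u_i$. For each occurrence $o$ of a literal in clause $j$, create a *route* from $C^{j-1}$ to $C^j$, using new series indexed by $o$:

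| Literal | Route |
|---|---|
| universal | $C^{j-1}\leftarrow H^o\to A^o\leftarrow \bar H^o\to C^j$ |
| $u_i$ | $C^{j-1}\leftarrow H^o\to Z^i\leftarrow \bar H^o\to C^j$ |
| $\neg u_i$ | $C^{j-1}\leftarrow H^o\to A^o\leftarrow Z^i\to \bar A^o\leftarrow \bar H^o\to C^j$ |

Call the series $H^o,\bar H^o$ *inner*, and call $C^1,\dots,C^{m-1},A^o,\bar A^o$ *gates*. Add edges from every gate to $X$ and to $Y$, and from $B$ to every inner series. All edges so far have lag set $\mathbb N$.

Finally add the following *rigid* edges, with lag set $\{0\}$:

- $X\to Y$, and an edge to $B$ from $Y$, from every gate and from every $Z^i$;
- $A^o\to H^{o'}$ whenever $o,o'$ are opposite occurrences of a universal variable;
- the four edges from $\{A^o,\bar A^o\}$ to $\{H^{o'},\bar H^{o'}\}$ whenever $o$ is $\neg u_i$ and $o'$ is $u_i$.

The rigid edges form an acyclic graph. The intervention is $X_t$. Below, a series stands for its copy at time $t$.

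**From a valid set to an assignment.** Let $\mathcal Z$ satisfy either criterion in all candidates.

The rigid edges together with the edges out of $B$ are acyclic. In the resulting candidate every inner series descends from $Y$, which is a child of $X$. So $\mathcal Z$ contains no inner series. The rigid edges together with the edges from gates to $X$ and $Y$ are also acyclic. So $\mathcal Z$ contains every gate.

Set $u_i$ true exactly when $Z^i\in\mathcal Z$, and suppose that $\varphi(u,w)$ holds for some $w$. Choose a true literal in each clause. Let $I$ consist of the rigid edges and the edges of the chosen routes.

We check that $I$ is acyclic. The series $B$ has no outgoing edge in $I$. A cycle could enter an inner series only by a rigid edge from a gate of some route $o$ to an opposite route $o'$. That gate has incoming edges only if $o$ is chosen, and the inner series has outgoing edges only if $o'$ is chosen. Opposite literals are never both chosen. The remaining edges are $X\to Y$ and edges from some $Z^i$ to gates, and they form no cycle.

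In $\mathcal G_I$ the chosen routes form a backdoor path. Its colliders are gates or series $Z^i$ with $u_i$ true. Its non-colliders are inner series or series $Z^i$ with $u_i$ false. It is not blocked, a contradiction. Hence $\forall w\,\neg\varphi(u,w)$.

**From an assignment to a valid set.** Suppose that $\forall w\,\neg\varphi(u,w)$. Let $\mathcal Z$ consist of all vertices before time $t$, all gates, and the $Z^i$ with $u_i$ true. Fix a candidate.

The series $X$, $Y$, the gates and the $Z^i$ are all ancestors of $B$ through rigid edges, so $B$ is an ancestor of none of them. The only child of $X$ at time $t$ is $Y$, and the only child of $Y$ at time $t$ is $B$. Hence $\mathcal Z$ contains no descendant of $X$.

Suppose that some backdoor path $\pi$ is not blocked. By (F1) and (F2), it stays at time $t$ and avoids $B$. Gates can only be colliders on it, and it does not use $X\to Y$. So it uses only edges of routes.

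Let $o$ be the occurrence $\neg u_i$ and $o'$ the occurrence $u_i$. The candidate cannot contain both an edge from $\{H^{o'},\bar H^{o'}\}$ to $Z^i$ and an edge from $Z^i$ to $\{A^o,\bar A^o\}$, since a rigid edge would close a cycle. Thus $\pi$ cannot change routes at $Z^i$. It is a concatenation of whole routes, and it contains a route of every clause. We examine the three kinds of route.

- If $\pi$ uses the route of $\neg u_i$, then $Z^i$ is a non-collider on it. So $u_i$ is false.
- If $\pi$ uses the route of $u_i$, then $Z^i$ is a collider whose only child at time $t$ is $B$. As $B$ has no descendant in $\mathcal Z$, we have $Z^i\in\mathcal Z$. So $u_i$ is true.
- The path cannot use opposite universal occurrences $o,o'$, because $H^o\to A^o\to H^{o'}\to A^{o'}\to H^o$ would be a cycle.

The universal literals used by $\pi$ therefore extend to an assignment $w$ for which $\varphi(u,w)$ is true, a contradiction. So $\mathcal Z$ is a common backdoor set. ∎

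**Proof of Corollary 1.** If every member of $\mathcal L$ is tame, apply Theorem 3. Otherwise apply Theorem 4 to a member that is not tame, or Theorem 5 if that member is $\{0\}$. The only interval that is not tame is $\{0\}$. ∎
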